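# Upper bound hierarchies on infinite groups: beyond the quadratic rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two upper bound hierarchies of Klep, Magron, Massé and Volčič for the canonical trace on the reduced C\*-algebra of an infinite group. The objective is minus the sum of a finite symmetric generating set, so its minimum is determined by Kesten's spectral radius.

For amenable groups and free groups, the error at order $d$ is at least a constant times $d^{-2}$. We show that the limit for general groups is exponential decay, and that the first hierarchy attains it on explicit finitely presented torsion-free groups. Its error is $\Theta(d^{-\alpha})$ or $\exp(-\Theta(d^\beta))$ on suitable finitely generated groups, for any prescribed $\alpha\ge2$ or $0<\beta\le1$.

We also construct a finitely generated group on which the second hierarchy has error at most $\exp(-d^{1/10})$ for all large $d$. Both constructions rest on an exact positivity certificate for amalgamated products.

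## 1. Introduction

Klep et al. (2024) approximate the minimal eigenvalue $f_{\min}$ of a noncommutative polynomial $f$ by two sequences of upper bounds. The bound $\lambda_d$ uses all words of length at most $d$ in the generators, while the pushforward bound $\eta_d$ uses only powers of $f$. They prove convergence without a rate. Their first example of a suitable state is the canonical trace on the reduced C\*-algebra of a group $\Gamma$. We ask how fast the hierarchies can be in this example, for the objective

$$f=-\sum_{g\in G}g, \tag{1}$$

where $G$ is the symmetric generating set that defines the hierarchy. Here $-f_{\min}/|G|$ is the spectral radius of the simple random walk.

In the commutative setting, the hierarchies are due to Lasserre (2011, 2021). The first has worst-case error $\Theta(d^{-2})$ on the box with the Chebyshev measure; see de Klerk and Laurent (2020). The second has error $O(\log^2d/d^2)$ on convex bodies with the Lebesgue measure; see Slot and Laurent (2021). In the noncommutative setting, Klep et al. (2026) obtain rates for Pauli Hamiltonians.

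For groups, the standard examples suggest that $d^{-2}$ cannot be beaten. It is the rate for (1) on $\mathbb Z^n$ and on free groups with their usual generators. On an infinite amenable group, the error of $\lambda_d$ is the isoperimetric profile inside balls studied by Tessera (2011), up to normalization, and it is never of smaller order than $d^{-2}$. For amenable groups with prescribed isoperimetry, see Brieussel and Zheng (2021). We know of no earlier infinite Cayley graph with a faster rate.

It matters that $f$ contains every generator. In $BS(1,2)=\langle a,s\mid sas^{-1}=a^2\rangle$, the ball of radius $d$ contains exponentially many powers of $a$, so $\lambda_d$ converges exponentially for $-a-a^{-1}$. Once $s$ enters the objective this gain disappears, because the group is amenable.

**Contributions.** For the objective (1), neither hierarchy converges faster than exponentially on an infinite group (Proposition 1). We show that $\lambda_d$ attains this limit on

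$$\langle a_1,\dots,a_n,s_1,\dots,s_n\mid a_ia_j=a_ja_i,\ s_ia_is_i^{-1}=a_i^2\rangle \tag{2}$$

for all large $n$, and we realize a full scale of rates between quadratic and exponential (Corollary 6). We then construct a group on which $\eta_d$, which uses only return probabilities, converges at a stretched exponential rate (Theorem 7). The spectrum of its Cayley graph has infinitely many gaps accumulating at the top. Cayley graphs with infinitely many gaps were first found by Grigorchuk and Simanek (2021), on an amenable group.

Our starting point is the discovery by Cartwright (1988) that an abelian free factor of rank at least five can govern the spectral radius of a free product; see also Woess (2000). We carry this mechanism over to amalgams along infinite subgroups, where the governing subgroup can be distorted or locally finite. Elimination along a tree is a standard tool, and a related treatment of free operators is in Lehner (1999). We also use embedding theorems of Ol'shanskii (1997, 1999) and a central extension modeled on Hall (1954).

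## 2. Group algebras and exact positivity certificates

Let $\Gamma$ be an infinite group with a finite generating set $G=G^{-1}\not\ni1$, word length $|x|$ and balls $B_d$. Elements of $\ell^1(\Gamma)$ act on $\ell^2(\Gamma)$ by left convolution. We write $\le$ for their coefficientwise order, $\succeq$ for the operator order, and $T[h]=\langle Th,h\rangle$.

Throughout, $f$ is given by (1), and $\mu$ is the spectral measure of $f-f_{\min}$ in the canonical trace. The two hierarchies are

$$\lambda_d=\min_{\operatorname{supp}h\subseteq B_d,\ \|h\|=1}f[h],\qquad \eta_d=f_{\min}+\inf_{p\in\mathbb R[t]_d}\frac{\int tp^2\,d\mu}{\int p^2\,d\mu}.$$

Since $f$ has degree one, $\eta_d\ge\lambda_d$. The following bounds are elementary, and the second is folklore.

**Proposition 1.** *For every $d\ge1$ we have $\lambda_d-f_{\min}\ge\frac12|G|^{-5d-2}$. If $\Gamma$ is amenable, then $\lambda_d-f_{\min}\ge(2d+1)^{-2}$.*

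*Proof.* By Perron–Frobenius, there is a minimizer $h$ that is positive on $B_d$. Its values at adjacent points of $B_d$ differ by a factor of at most $|G|$. As $|B_d|\le|G|^{d+1}$, we get $h\ge|G|^{-2d-(d+1)/2}$ on $B_d$. The function $(f-f_{\min})h$ is at least this large in modulus at a point of length $d+1$. Its squared norm is at most $2|G|(\lambda_d-f_{\min})$, which gives the first bound.

If $\Gamma$ is amenable, then $f_{\min}=-|G|$ by Kesten (1959), so $\lambda_d-f_{\min}=\frac12\sum_{g\in G}\|h-gh\|^2$. For $|x|=2d+1$, the vectors $h$ and $xh$ have disjoint supports. Hence $\sqrt2=\|h-xh\|\le(2d+1)\max_{g\in G}\|h-gh\|$. ∎

### 2.1 Amalgams and a fixed point equation

Let $L$ be an infinite group with a finite generating set $S=S^{-1}\not\ni1$, and let $A$ be an abelian subgroup meeting $S$. Put

$$b=\sum_{s\in S\cap A}s,\qquad q=\sum_{s\in S\setminus A}s,\qquad K=|S|+1.$$

Take copies $L_1,\dots,L_n$ of $L$, marking objects in the $i$-th copy by the index $i$. Define

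$$\Gamma_n=\langle L_1,\dots,L_n\mid [A_i,A_j]=1\rangle,\qquad G=S_1\cup\dots\cup S_n.$$

Thus $\Gamma_n$ arises by amalgamating each $L_i$ with $H=A_1\times\dots\times A_n$ along $A_i$. From now on $n$ is large, and $C$ denotes varying constants **independent of $n$**.

Let $\mathcal C$ be the cone of nonnegative symmetric elements of $\ell^1(A)$. Hats denote Fourier transforms, and dual groups carry their Haar probability measures. For $u\in\mathcal C$, the operator norm is $\|u\|=\|u\|_1=\hat u(1)$. On both $\ell^2(L)$ and $\ell^2(H)$, let $P$ be the projection onto $\ell^2(A)$, with $A=A_1$ in the latter case.

For $r\in\mathcal C$ with $\|r\|\le1/(2K)$, set

$$J=\sum_{j\ge0}(P^\perp rq)^jP,\qquad \Sigma(r)=PqJ.$$

The operator $\Sigma(r)$ on $\ell^2(A)$ is self-adjoint, has nonnegative entries and commutes with right translations. It is therefore a convolution, and it increases with $r$. Since $PqP=0$,

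$$\Sigma(r)\in\mathcal C,\qquad \Sigma(r)\le\sum_{j\ge1}q(rq)^j,\qquad \|\Sigma(r)-\Sigma(r')\|\le4K^2\|r-r'\|. \tag{3}$$

To $\sigma\in\mathcal C$ we associate

$$m=\|b+\sigma\|-b-\sigma,\qquad M=m_1+\dots+m_n,\qquad z=n\|b+\sigma\|.$$

The function $\hat m(\chi)=\sum_x(b+\sigma)(x)(1-\operatorname{Re}\chi(x))$ is nonnegative and increases with $\sigma$. Let $m^0$ correspond to $\sigma^0=\Sigma(1/(nK))$. For the rest of this section we assume the *transience condition*

$$\int\big(\hat m^0(\chi_2)+\dots+\hat m^0(\chi_n)\big)^{-2}\,d\chi_2\cdots d\chi_n\le C/n^2. \tag{T}$$

The set $\mathcal K=\{\sigma\in\mathcal C:\sigma\ge\sigma^0,\ \|\sigma\|\le1\}$ contains $\sigma^0$ and is complete in the operator norm.

**Lemma 2.** *Assume (T) and let $n$ be large. For $\sigma\in\mathcal K$, the formulas*

$$\hat\gamma(\chi_1)=\int\hat M^{-1}\,d\chi_2\cdots d\chi_n,\qquad r=\gamma(1+\sigma\gamma)^{-1}$$

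*define elements of $\mathcal C$ with*

$$\frac1{nK}\le r\le\gamma,\qquad \frac1{2nK}\le\hat\gamma\le\frac Cn. \tag{4}$$

*The map $\sigma\mapsto\Sigma(r)$ is a strict contraction of $\mathcal K$.*

*Proof.* We have $z\le nK$ and $\hat M\le2nK$. Together with (T) and Cauchy–Schwarz, this gives the bounds on $\hat\gamma$. For $\epsilon>0$, put

$$\gamma_\epsilon=P(M+\epsilon)^{-1}P,\qquad r_\epsilon=P(M+\sigma_1P+\epsilon)^{-1}P.$$

The entries of $z-M-\sigma_1P$ lie between zero and those of $z-M$, which has norm $z$. The Neumann series therefore give $(z+\epsilon)^{-1}\le r_\epsilon\le\gamma_\epsilon$. As $\epsilon\downarrow0$, the elements $\gamma_\epsilon$ increase and converge to $\gamma$ in $\ell^1$. The resolvent identity reads $r_\epsilon=\gamma_\epsilon-\gamma_\epsilon\sigma r_\epsilon$, so $r_\epsilon\to r$. This proves (4), and then (3) gives $\Sigma(r)\in\mathcal K$.

For scalars in the ranges at hand, the formula $r=\gamma/(1+\sigma\gamma)$ yields

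$$|r-r'|\le C|\gamma-\gamma'|+Cn^{-2}|\sigma-\sigma'|. \tag{5}$$

For $\sigma,\sigma'\in\mathcal K$ we have $|\hat M-\hat M'|\le2n\|\sigma-\sigma'\|$. By (T), $\|\gamma-\gamma'\|\le(C/n)\|\sigma-\sigma'\|$. Now (5) and (3) show that the map has Lipschitz constant at most $C/n$. ∎

From now on $\sigma$ is the fixed point, and $m,M,z,\gamma,r,J$ are associated with it.

### 2.2 Factorization along the tree

Define $E:\ell^2(A_1)\to\ell^2(H)$ by $\widehat{Eu}=\hat u/(\hat\gamma\hat M)$. By (T) and (4),

$$PEu=u,\qquad MEu=\gamma^{-1}u,\qquad \|E\|\le C,\qquad \|P^\perp J\|\le C/n. \tag{6}$$

Call the cosets $Hx$ *flats*, the cosets $L_ix$ *sheets*, and the cosets $A_ix$ *lines*. Flats and sheets are the vertices of a tree whose edges are the lines; see Serre (1980, I.4). Root this tree at $H$. For a flat $X\ne H$ or a sheet $Y$, let $\ell_X$ or $\ell_Y$ be the line leading to the root.

Each set $Y\setminus\ell_Y$ is the disjoint union of the lines $\ell_X$ over the children $X$ of $Y$. Since the flats partition $\Gamma_n$, so do the sets

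$$H,\qquad X\setminus\ell_X,\qquad Y\setminus\ell_Y. \tag{7}$$

Transport $E$ and $J$ to all flats and sheets by right translations and permutations of the indices. Define operators on $\ell^2(\Gamma_n)$ by

$$\mathcal Eh=E(h|_{\ell_X})\ \text{ on }X\setminus\ell_X,\qquad \mathcal Jh=J(h|_{\ell_Y})\ \text{ on }Y\setminus\ell_Y,$$

each being zero elsewhere. Every point lies on $n$ lines, so

$$\mathcal E^2=0,\qquad\|\mathcal E\|\le C,\qquad\|\mathcal J\|\le C/\sqrt n. \tag{8}$$

Put $V=1-\mathcal E-\mathcal J$. Let $D$ be block diagonal with respect to (7). On $H$ and on $X\setminus\ell_X$ it is the compression of $M$. On $Y\setminus\ell_Y$ it is the compression of $r^{-1}-q$, which is $\succeq1$ by (4).

**Theorem 3.** *Assume (T) and let $n$ be large. Then $V$ is invertible, $\|V\|,\|V^{-1}\|\le C$, and*

$$f_{\min}=-z,\qquad f-f_{\min}=V^*DV.$$

*Proof.* By (8), $\|(\mathcal E+\mathcal J)^2\|\le1/2$. Hence $V^{-1}=\sum_{j\ge0}(\mathcal E+\mathcal J)^j$ has norm at most $C$.

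Put $N=\sigma+P^\perp\gamma^{-1}-q$ on $\ell^2(L)$. We have $f+z=M+\sum_i(\sigma_i-q_i)$. Subtracting and adding $\gamma^{-1}[h|_{\ell_X}]$ for each $X\neq H$ gives the absolutely convergent expansion

$$(f+z)[h]=M[h|_H]+\sum_{X\ne H}\Big(M[h|_X]-\gamma^{-1}[h|_{\ell_X}]\Big)+\sum_YN[h|_Y].$$

The vector $h|_X-E(h|_{\ell_X})$ vanishes on $\ell_X$, while $ME(h|_{\ell_X})$ is supported there. By (6), the term indexed by $X$ equals $M[h|_X-E(h|_{\ell_X})]$.

Next, $PNJ=\sigma-\Sigma(r)=0$. Since $\sigma+\gamma^{-1}=r^{-1}$ and $P^\perp J=P^\perp rqJ$, also $P^\perp NJ=0$. So the term indexed by $Y$ equals $N[h|_Y-J(h|_{\ell_Y})]$.

These terms add up to $D[Vh]$. Finally, $D\succeq0$, and $0$ lies in its spectrum because $\hat M(1)=0$. As $V$ is invertible, $f_{\min}=-z$. ∎

**Corollary 4.** *In the setting of Theorem 3, suppose $0<\alpha<\beta\le1$ and $\hat M$ takes no value in $(\alpha,\beta)$. Then $f-f_{\min}$ has no spectrum in $(C\alpha,\beta/C)$, with $C$ independent of $\alpha$ and $\beta$.*

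*Proof.* Let $2\alpha<t<\beta$ and fix $\chi_1$. By (T), the set of $(\chi_2,\dots,\chi_n)$ where $\hat M\le\alpha$ has measure at most $C\alpha^2/n^2$. Hence

$$\int(\hat M-t)^{-1}d\chi_2\cdots d\chi_n\ge\frac{1-C/n^2}{2nK}-\frac{C}{n^2}>0.$$

So $M-t$ and its inverse's corner $P(M-t)^{-1}P$ are invertible. By the Schur complement formula, so is the corner $P^\perp(M-t)P^\perp$. Thus $D$ has no spectrum in $(2\alpha,\beta)$.

Now let $C\alpha<t<\beta/C$. The operator $V^*DV-t$ is congruent to $D-t(VV^*)^{-1}$. Split the latter along the spectral subspaces of $D$ below and above its gap. One diagonal block is uniformly negative and the other is uniformly positive. Another Schur complement shows that it is invertible. ∎

## 3. Rapidly converging upper bound hierarchies

### 3.1 Distorted subgroups

Call an increasing convex bijection $\delta:[0,\infty)\to[1,\infty)$ *admissible* if $\delta(s+t)\le\delta(s)\delta(t)$ for all $s,t$.

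**Theorem 5.** *Let $\delta$ be admissible, $A=\langle a\rangle$ and $S\cap A=\{a,a^{-1}\}$. Suppose that:*

*(i) for some $C_1\ge1$, word length in $L$ satisfies $\delta(|a^k|/C_1)\le1+|k|\le\delta(C_1|a^k|)$ for all $k\in\mathbb Z$;*

*(ii) some homomorphism $\pi:L\to GL_2(\mathbb R)$ sends $a$ to $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$.*

*Then for every large $n$ there are $c,c'>0$ such that, on $\Gamma_n$ and for all $d\ge1$,*

$$c\,\delta(c'd)^{-2}\le\lambda_d-f_{\min}\le c'\,\delta(cd)^{-2}.$$

*Proof.* **Transience and moments.** Identify $A$ with $\mathbb Z$. For any $\sigma\in\mathcal C$, the element $\nu_t=e^{-tm}$ is a symmetric probability measure. From $\hat m(\theta)\ge2-2\cos\theta$ and $e^{-y}\le1/(1+y)$ we get $\nu_t(0)\le(1+4t)^{-1/2}$. The integral in (T) is therefore at most

$$\int_0^\infty t(1+4t)^{-(n-1)/2}dt\le C/n^2.$$

Put $\|u\|_\pi=\sum_x|u(x)|\,\|\pi(x)\|^2$, using the maximal row sum norm on matrices. This norm is submultiplicative, and $\|\pi(a^k)\|=1+|k|$.

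Suppose $\sigma\in\mathcal K$ satisfies $\|\sigma\|_\pi\le1$. Then $\nu_t$ has variance at most $3t$. Since $\gamma=\int_0^\infty\nu_t(0)^{n-1}\nu_t\,dt$,

$$\sum_{k\ne0}(1+|k|)^2\gamma(k)\le C/n^2. \tag{9}$$

By (4), $\|r\|_\pi\le C/n$, and by (3), $\|\Sigma(r)\|_\pi\le C/n\le1$. Likewise $\|\sigma^0\|_\pi\le1$. Iterating from $\sigma^0$ and applying Fatou's lemma shows that the fixed point has $\|\sigma\|_\pi\le1$.

The coefficient $\gamma(0)$ is at least $1/(2nK)$, so (9) lets us invert $\gamma$ by a Neumann series. Using also $1-\cos k\theta\le k^2(1-\cos\theta)$, we obtain

$$\|r\|_\pi\le C/n,\qquad\|\gamma^{-1}\|_\pi\le Cn,\qquad\hat m(\theta)\le\tfrac32(2-2\cos\theta). \tag{10}$$

**Decay of $V^{-1}$.** Put $\omega(x)=\delta(|x|/(C_1n))$. This weight is submultiplicative and at most $\delta(1)$ on $G$. By (i),

$$\omega(a_1^{k_1}\cdots a_n^{k_n})\le1+\max_i|k_i|. \tag{11}$$

Let $\|T\|_\omega$ be the operator norm of the matrix $\big(|T(x,y)|\,\omega(xy^{-1})\big)$. This norm is also submultiplicative.

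The entries of $P^\perp J$ are dominated by those of $\sum_{j\ge1}(rq)^j$. So (10) and (11) give $\|P^\perp J\|_\omega\le C/n$.

To treat $E$, write $E=\int_0^\infty e^{-tM}P\gamma^{-1}dt$, where $e^{-tM}=\nu_t^{\otimes n}$. Bound the right side of (11) by $(1+|k_1|)(1+\|k'\|_2)$, with $k'=(k_2,\dots,k_n)$. Convolution by a product $\phi\otimes\phi'$ maps $\ell^2(\mathbb Z)$ to $\ell^2(\mathbb Z\times\mathbb Z^{n-1})$ with norm at most $\|\phi\|_1\|\phi'\|_2$. Since $\|\nu_t\|_2^2=\nu_{2t}(0)$, we have

$$\sum_k(1+|k|)\nu_t(k)\le\sqrt{2+6t},$$

$$\sum_{k'}(1+\|k'\|_2)^2\,\nu_t^{\otimes(n-1)}(k')^2\le(2+6nt)(1+8t)^{-(n-2)/2}.$$

Consequently

$$\|E\|_\omega\le Cn\int_0^\infty(2+6nt)(1+8t)^{-(n-2)/4}dt\le C.$$

Thus (8) also holds in the weighted norm, and the series for $V^{-1}$ gives $\|V^{-1}\|_\omega\le C$.

**Upper bound.** Put $\Delta=\delta(d/(2C_1n))$ and $k=\lfloor\Delta\rfloor$. Let $\phi$ be the unit vector on $\{0,\dots,k-1\}$ proportional to $j\mapsto\sin\frac{\pi(j+1)}{k+1}$, and let $u=\phi^{\otimes n}\in\ell^2(H)$. By (11), $u$ is supported in $B_{d/2}$. By (10), $M[u]\le Cn/\Delta^2$.

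The vector $h=V^{-1}u$ agrees with $u$ on $H$, and $(f-f_{\min})[h]=M[u]$ by Theorem 3. Let $h'$ be its restriction to $B_d$. Then $\|h'\|\ge1$, and the weighted bound gives $\|h-h'\|\le C/\Delta$. Therefore

$$\lambda_d-f_{\min}\le2M[u]+2\|f-f_{\min}\|\,\|h-h'\|^2\le Cn/\Delta^2.$$

**Lower bound.** Let $h$ be a unit vector supported in $B_d$, and put $e=(f-f_{\min})[h]$. Write $Vh=v'+v''$, where $v''$ is the part supported on the lines $\ell_X$. By Theorem 3,

$$e\ge M[v']+\|v''\|^2\ge\|v'-a_1v'\|^2+\|v''\|^2.$$

The restriction of $h$ to these lines is $v''+\mathcal Jh$. Hence $h=v'+(1+\mathcal E)(v''+\mathcal Jh)$, and $\|h-v'\|\le C\sqrt e+C/\sqrt n$.

Take $k=\lceil\delta(2C_1d)\rceil$. Condition (i) and the retraction $\Gamma_n\to L_1$ give $|a_1^k|>2d$. So $h$ and $a_1^kh$ have disjoint supports, and

$$\sqrt2=\|h-a_1^kh\|\le k\sqrt e+C\sqrt e+C/\sqrt n.$$

For large $n$, this gives $e\ge(k+C)^{-2}$. ∎

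To supply groups $L$, we use the following case of the theorems of Ol'shanskii (1997, 1999). Let $l:\mathbb Z\to\mathbb N$ be even and subadditive, vanish exactly at $0$, and have sublevel sets of at most exponential growth. Then some finitely generated group contains an element whose $k$-th power has length $\Theta(l(k))$. If $l$ is computable, the group can be chosen finitely presented.

**Corollary 6.** *(a) For all large $n$, the group (2) is torsion-free and, with $G=\{a_i^{\pm1},s_i^{\pm1}\}$, satisfies*

$$\lambda_d-f_{\min}=e^{-\Theta(d)}.$$

*(b) For every admissible $\delta$, the bounds of Theorem 5 hold for some infinite group and finite symmetric generating set. The group can be chosen finitely presented if $l(k)=\lceil\delta^{-1}(1+|k|)\rceil$ is computable.*

*(c) In particular, $\lambda_d-f_{\min}$ can be $\Theta(d^{-\alpha})$ for any $\alpha\ge2$, and $\exp(-\Theta(d^\beta))$ for any $0<\beta\le1$.*

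*Proof.* For (a), take $L=BS(1,2)$, $\delta(t)=e^t$ and $\pi(s)=\operatorname{diag}(2,1)$. Binary expansion gives $|a^k|=O(\log(1+|k|))$, and $1+|k|=\|\pi(a^k)\|\le2^{|a^k|}$. So Theorem 5 applies. Amalgams of torsion-free groups are torsion-free.

For (b), convexity of $\delta$ makes $l$ subadditive, and submultiplicativity gives $1+|k|\le\delta(1)^{l(k)}$. Let $a'\in L'$ be provided by Ol'shanskii's theorem. In $L=L'\times BS(1,2)$, the $k$-th power of $(a',a)$ has length $\Theta(l(k)+\log(1+|k|))=\Theta(l(k))$. This gives (i), and the second factor gives (ii). Choose a generating set $S$ that contains $(a',a)^{\pm1}$ and no other power of this element.

For (c), take $\delta(t)=(1+t)^{\alpha/2}$, or $\delta(t)=\exp((t+t_0)^\beta-t_0^\beta)$ with $t_0$ large. ∎

### 3.2 The pushforward hierarchy

The bounds $\eta_d-f_{\min}$ depend only on $\mu$. We accelerate them by opening wide gaps in its support, using a locally finite subgroup $A$.

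**Theorem 7.** *There is an infinite group with a finite symmetric generating set such that*

$$\eta_d-f_{\min}\le\exp(-d^{1/10})\qquad\text{for all large }d.$$

*The spectrum of its Cayley graph has infinitely many gaps accumulating at its maximum.*

*Proof.* **The group.** Let $\mathbb F$ be the free group on $y_1,y_2$, viewed as a tree with edges $\{u,uy_i\}$. Put $\Lambda_1=32$ and $\Lambda_{k+1}=\Lambda_k^2$.

Choose a set $W_k$ of $\Lambda_{k+1}$ positive words of length $\Lambda_k$, such that a subword of length $\Lambda_k/2$ determines both the word containing it and its position. To obtain one, cut up a binary de Bruijn word of order $\Lambda_k/2$, whose length is at least $2^{\Lambda_k/2}\ge\Lambda_k^3$.

Let $A$ be the elementary abelian $2$-group with basis $a_0$ and $a_g$, $g\in\bigcup_kW_k$. Define $\kappa(g^{\pm1})=a_g$ for these $g$, and $\kappa=1$ elsewhere on $\mathbb F$. Adjoin involutions $\xi_u$, $u\in\mathbb F$, that commute with $A$ and satisfy

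$$[\xi_u,\xi_v]=\kappa(u^{-1}v).$$

This is a central extension of $\bigoplus_{\mathbb F}\mathbb Z_2$ by $A$. Indeed, for any total order on $\mathbb F$, it is realized by the bilinear cocycle $(\epsilon,\epsilon')\mapsto\prod_{u>v}\kappa(u^{-1}v)^{\epsilon_u\epsilon'_v}$. The relations are invariant under $\xi_u\mapsto\xi_{gu}$. Let $L$ be the resulting semidirect product with $\mathbb F$. It is generated by $S=\{a_0,\xi_1,y_1^{\pm1},y_2^{\pm1}\}$. We show that $\Gamma_n$ works for large $n$.

**Loops.** A *loop* is a nonempty word $w$ in the five letters of $S\setminus A$ whose value $\bar w$ lies in $A$, while that of no proper nonempty prefix does. Write $|w|$ for its number of letters. As $A$ is central,

$$\Sigma(r)=\sum_{\text{loops }w}r^{|w|-1}\bar w. \tag{12}$$

A loop traces a closed walk in $\mathbb F$. Its letters $\xi_1$ mark vertices $u_1,u_2,\dots$, each an even number of times. Say that it *links* $\{u,v\}$ if the number of $i<j$ with $(u_i,u_j)=(u,v)$ is odd. This condition is symmetric in $u\neq v$. Sorting $\xi_{u_1}\xi_{u_2}\cdots$ shows that $\bar w$ is the product of $\kappa(u^{-1}v)$ over the linked pairs.

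If $\{u,v\}$ is linked, the marks contain $u,v,u,v$ or $v,u,v,u$ as a subsequence. The closed walk then crosses every edge between $u$ and $v$ at least four times.

Call $\{u,ug\}$ a *$k$-pair* if $g\in W_k$. The segments spanned by two distinct $k$-pairs share fewer than $\Lambda_k/2$ edges. Therefore:

(∗) A loop of length less than $6\Lambda_k$ links at most one $k$-pair, and no $j$-pair with $j>k$.

For $g\in W_k$, the word $(\xi_1g\xi_1g^{-1})^2$ is a loop of length $4\Lambda_k+4$ and value $a_g$.

**Transience.** A nontrivial character $\chi$ has *level* $0$ if $\chi(a_0)=-1$. Otherwise its level is the least $k$ such that $\chi(a_g)=-1$ for some $g\in W_k$. The trivial character has level $\infty$. For $k\ge1$, the characters of level at least $k$ form the annihilator of a finite subgroup $A^{<k}$, and

$$2^{\Lambda_k/32}\le|A^{<k}|\le2^{2\Lambda_k}.$$

We have $\hat m^0\ge2$ on level $0$. By (12) and the loop just exhibited, $\hat m^0\ge(nK)^{-5\Lambda_k}$ on level $k\ge1$. So the tuples whose least level is $k\geq1$ contribute at most $\big(2^{-(n-1)/32}(nK)^{10}\big)^{\Lambda_k}$ to (T). The sum over $k$ is $O(n^{-2})$.

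The tuples of least level $0$ also contribute $O(n^{-2})$. On them the integrand is at most $1/4$, and outside a set of exponentially small measure at least $n/4$ coordinates have level $0$. Hence (T) holds.

**The values of $\hat m$.** Put $\varrho=\hat r(1)\in[1/(nK),C/n]$, and let $\chi$ have finite level $k\ge1$. Then $\hat m(\chi)=\hat\sigma(1)-\hat\sigma(\chi)$. By (T), $|\hat\gamma(1)-\hat\gamma(\chi)|\le Cn^{-2}\hat m(\chi)$. By (5), the same bound holds for $|\varrho-\hat r(\chi)|$. Since $\sigma=\Sigma(r)$, formula (12) gives

$$\Big|\hat m(\chi)-\sum_{\text{loops }w}\varrho^{|w|-1}\big(1-\chi(\bar w)\big)\Big|\le Cn^{-2}\hat m(\chi). \tag{13}$$

Let $\Omega(o,u,v)$ be the sum of $\varrho^{|w|-1}$ over loops of length less than $6\Lambda_k$ that link $\{u,v\}$ when started at $o$. This quantity depends only on marked walks, so it is invariant under all automorphisms of the tree. Consequently

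$$p_k=\sum_u\Omega(1,u,ug)=\sum_o\Omega(o,1,g)$$

is the same for all $g\in W_k$. There are at most $5^j$ loops of length $j$. Using (∗) and the explicit loop, we get, for large $n$ and uniformly in $k$,

$$\varrho^{5\Lambda_k}\le p_k\le\sum_{j\ge4\Lambda_k}5^j\varrho^{j-1}\le\varrho^{\Lambda_k},\qquad 2\sum_{j\ge6\Lambda_k}5^j\varrho^{j-1}\le p_k. \tag{14}$$

By (∗), the loops shorter than $6\Lambda_k$ contribute exactly $2p_k\cdot\#\{g\in W_k:\chi(a_g)=-1\}$ to the sum in (13). The other loops contribute between $0$ and $p_k$. Hence

$$p_k\le\hat m(\chi)\le3\Lambda_{k+1}p_k. \tag{15}$$

With $p_0=1$, this also holds on level $0$. Moreover, (14) gives

$$\Lambda_{k+2}\,p_{k+1}\le\varrho^{\Lambda_{k+1}/4}p_k\qquad(k\ge0). \tag{16}$$

**The measure $\mu$.** By (15) and (16), $\hat M$ omits the intervals $(3n\Lambda_{k+2}p_{k+1},\,p_k)$. Corollary 4 provides $C_2\ge12$ such that the spectrum of $f-f_{\min}$ lies in

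$$\{0\}\cup\bigcup_{k\ge0}I_k,\qquad I_k=[p_k/C_2,\ \theta_k],\qquad\theta_k=C_2n\Lambda_{k+1}p_k.$$

Since $\hat M>0$ almost everywhere, $D$ is injective. So $0$ is not an eigenvalue of $f-f_{\min}$, and it is not isolated in the spectrum. Together with (16), this proves the assertion about gaps.

For $k\ge1$, let $u$ be the normalized indicator function of $(A^{<k})^n\subset H$, and put $h=V^{-1}u$. Then

$$\langle h,u\rangle=1,\qquad\|h\|\le C,\qquad(f-f_{\min})[h]=M[u]\le\theta_k/4.$$

Let $\Pi$ be the spectral projection of $f-f_{\min}$ for $[0,\theta_k]$. The last inequality gives $\|h-\Pi h\|\le1/2$, so $\|\Pi u\|\ge1/(2C)$. As $\Pi$ commutes with right translations, $\|\Pi u\|\le\|u\|_1\,\mu([0,\theta_k])^{1/2}$. Thus

$$\mu([0,\theta_k])\ge4^{-n\Lambda_k}/C. \tag{17}$$

**The test polynomial.** Now fix $n$. By (14) and (17), there is an integer $Q\ge C_2^2n$ such that, for all $k\ge1$,

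$$\frac{\theta_0}{\theta_k}\le\frac{4\theta_0}{\theta_k\,\mu([0,\theta_k])}\le e^{Q\Lambda_k}.$$

Given $k$, set $d_k=1$ and $d_j=2Q^2\Lambda_{j+1}^2d_{j+1}$ for $0\le j<k$. Define

$$p(t)=\prod_{j=0}^{k-1}(1-t/\theta_j)^{d_j}.$$

Let $t\in I_j$ with $j<k$. The factors with index below $j$ lie in $[0,1]$. Since $\sum_{j<i\le k}\Lambda_id_i\le2\Lambda_{j+1}d_{j+1}$,

$$\log|p(t)|\le-\frac{d_j}{Q\Lambda_{j+1}}+Q\sum_{j<i<k}\Lambda_id_i\le-Q\Lambda_k.$$

As $\Lambda_1\cdots\Lambda_k=\Lambda_k^2/32$, for large $k$ we have

$$\deg p\le2d_0\le(2Q^2)^k\Lambda_k^4\le\Lambda_k^5.$$

For large $k$, (16) also gives $p\ge1-\Lambda_k^5\theta_k/\theta_{k-1}\ge1/2$ on $[0,\theta_k]$. Hence, for $d\ge\Lambda_k^5$,

$$\eta_d-f_{\min}\le\theta_k+\frac{4\theta_0e^{-2Q\Lambda_k}}{\mu([0,\theta_k])}\le2\theta_k\le e^{-\Lambda_k}.$$

Choosing $k$ with $\Lambda_k^5\le d<\Lambda_{k+1}^5=\Lambda_k^{10}$ completes the proof. ∎

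Proposition 1 and Corollary 6 determine the fastest possible rate of $\lambda_d$ for (1), up to the constant in the exponent. For $\eta_d$, a gap remains between Theorem 7 and the exponential lower bound. The acceleration also depends on the objective: on the group (2), the polynomial $-s_1-s_1^{-1}$ still has error of order $d^{-2}$, because $\langle s_1\rangle$ is undistorted. We do not know whether some infinite group beats the quadratic rate for every self-adjoint polynomial.
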